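# Comparison-based algorithms are robust: one history per ranking is enough

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gelly, Ruette and Teytaud proved that, on a set of fitness functions stable by increasing transformations, every deterministic optimization algorithm is matched in the worst case by one that uses only comparisons. Their proof feeds the given algorithm with artificial fitness values, built by a four-case recursion. This paper gives a proof without that construction: it suffices to select one representative among all the histories that comparisons cannot tell apart. The corollary on convergence rates follows at once, with one assumption fewer, and the same proof applies to any group of transformations of the fitness values.

**Keywords**

Theory, robust optimization, comparison-based algorithms, invariance.

## 1 Introduction

An optimizer that only ranks the points it has visited throws information away. Theorem 1 of Gelly, Ruette and Teytaud [4] says that this information has no worst-case value when the fitness may be distorted by an arbitrary increasing map. Our purpose is a simpler proof of this theorem and of its two corollaries.

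We fix the vocabulary, review the existing arguments, and then outline the paper.

### Definitions and notations

The model is that of [4]. The domain $D$ is an arbitrary set, discrete or not; a norm is needed only to state precisions. A *history* of length $n\ge 0$ is a sequence
$$h=(x_1,y_1,\dots,x_n,y_n)\in(D\times\mathbb R)^n$$
of *points* $x_i$ and *values* $y_i$. A deterministic *algorithm* is a map $Opt$ from histories to $D^2$. If $Opt(h)=(x,x')$, we say that after $h$ the algorithm *visits* $x$ and *suggests* $x'$. Its *run* on a fitness function $f:D\to\mathbb R$ is the sequence of histories given by
$$h_0=\emptyset,\qquad (x_{n+1},x'_{n+1})=Opt(h_n),\qquad h_{n+1}=(h_n,x_{n+1},f(x_{n+1})).$$
We write $(Opt_f)_N=x'_N$ for the $N$-th suggestion.

Two histories are *equivalent* if they have the same sequence of points and their values $(y_i)$ and $(y'_i)$ satisfy
$$\forall i,j,\quad sign(y_i-y_j)=sign(y'_i-y'_j),$$
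with $sign(0)=0$. An algorithm is *comparison-based* if it gives the same output on equivalent histories.

Let $G$ be the set of strictly increasing maps from $\mathbb R$ to $\mathbb R$. For $g\in G$, the history $gh$ is obtained from $h$ by applying $g$ to every value. A set $F$ of fitness functions is *stable* by $G$ if $g\circ f\in F$ whenever $f\in F$ and $g\in G$.

### Comparison-based algorithms

The proof in [4] gives each newly visited point an artificial value, which is never revised. This value is a copy of an earlier one, a number above the maximum, a number below the minimum, or a midpoint, according to the rank of the new point. This is the step-by-step embedding into a dense order that goes back to Cantor [1]. An interpolation then turns the artificial values into those of some $g\circ f$. For convergence rates, [4] adds a longer argument showing that the interpolating maps converge uniformly.

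Doerr and Winzen [2, Section 3] use a four-case rule of the same kind, and sketch why it settles the deterministic case. They trace an informal version of the claim to work of Droste and coauthors, including [3]. Related reductions hold in other models. Moran, Snir and Manber [6] treat decision trees by Ramsey's theorem. Gravin, Sun and Tang [5] treat randomized online algorithms, up to a factor $1+\varepsilon$. Rowe and Vose [7] make black-box algorithms unbiased with respect to the symmetries of a problem class.

From [4] we keep the interpolation step and the aim of imitating $Opt$ on some $g\circ f$. Defining an invariant map through representatives is also a standard device. The point that we have not found in earlier work is that the representatives can be selected independently of one another. The past values may then change at every step, and no rule for extending them is needed.

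### Overview of the paper

Section 2 proves the theorem and its corollaries, without using any outside result. Section 3 compares the proof with the original one and shows that the axiom of choice can be avoided.

## 2 Robustness of comparison-based methods

We need one observation:
$$h \text{ and } h' \text{ are equivalent}\iff h'=gh \text{ for some } g\in G. \tag{1}$$
Indeed, increasing maps preserve comparisons. Conversely, for equivalent histories, $y_i\mapsto y'_i$ is a well-defined increasing map on a finite set. Extend it linearly between consecutive values and with slope $1$ outside them (for the empty history, take the identity).

The second assertion below is Theorem 1 of [4].

**Theorem 1: Comparisons suffice in the robust case.** *For every deterministic algorithm $Opt$, there is a deterministic comparison-based algorithm $Opt'$ such that*
$$\forall f:D\to\mathbb R,\ \forall N\ge1,\ \exists g\in G,\quad (Opt'_f)_N=(Opt_{g\circ f})_N. \tag{2}$$
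*In particular, let $F$ be a set of functions, stable by $G$, each having a unique global minimum. For all $N$ and $\epsilon$, if $\|(Opt_f)_N-\arg\min f\|\le\epsilon$ for every $f\in F$, then $\|(Opt'_f)_N-\arg\min f\|\le\epsilon$ for every $f\in F$.*

**Proof.** Call a history *legal* if each of its points is the one that $Opt$ visits after the preceding part of that history. In each equivalence class select one history, a legal one if there is any. Let $h^*$ be the history selected in the class of $h$, and set
$$Opt'(h)=Opt(h^*).$$
This algorithm is comparison-based by definition.

Let $(h_n)$ be the run of $Opt'$ on $f$, and write $h_n^*=g_nh_n$ by (1). We show by induction that $h_n^*$ is legal. The empty history is legal. If $g_nh_n$ is legal, then so is $g_nh_{n+1}$, because its last point is the one prescribed by $Opt'(h_n)=Opt(g_nh_n)$. Thus the class of $h_{n+1}$ contains a legal history, and $h_{n+1}^*$ is legal.

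Since $g_nh_n$ is legal and its values are those of $g_n\circ f$, it belongs to the run of $Opt$ on $g_n\circ f$. The equality $Opt'(h_n)=Opt(g_nh_n)$ therefore gives (2) for $N=n+1$. The second assertion follows, because $g\circ f$ lies in $F$ and has the same minimizer as $f$. □

**Corollary 1: smooth transformations.** *In (2), $g$ can be taken $C^\infty$. Hence the second assertion of Theorem 1 only requires $F$ to be stable by the $C^\infty$ maps of $G$.*

**Proof.** It suffices to obtain a smooth $g$ in (1). Suppose that $a_1<\dots<a_m$ must be sent to $b_1<\dots<b_m$. Take $\delta>0$ so small that all the numbers $c_k=b_{k+1}-b_k-\delta(a_{k+1}-a_k)$, $k<m$, are positive. Let $\varphi_k\ge0$ be a smooth function supported in $[a_k,a_{k+1}]$ with integral $c_k$. Then
$$g(t)=b_1+\int_{a_1}^t\Big(\delta+\sum_{k<m}\varphi_k(s)\Big)\,ds$$
is smooth, strictly increasing, and sends each $a_k$ to $b_k$. □

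**Corollary 2: asymptotic convergence rate.** *Let $F$ be stable by the $C^\infty$ maps of $G$, each $f\in F$ having a unique global minimum. If a deterministic algorithm $Opt$ and a sequence $(\epsilon_N)$ satisfy*
$$\forall f\in F,\ \forall N\ge 1,\quad \|(Opt_f)_N-\arg\min f\|\le\epsilon_N, \tag{3}$$
*then (3) also holds for a deterministic comparison-based algorithm.*

**Proof.** The algorithm $Opt'$ does not depend on $N$. Apply Corollary 1 for each $N$. □

**Remark.** *In [4], this corollary assumes stability by all continuous maps of $G$, and also that $f(x_n)\to\inf f$. The latter assumption serves to build a single $g$ valid for all $N$, and the example given there shows that this construction can fail without it. But (3) holds throughout $F$, so $g$ may depend on $N$ and no limit has to be taken. This shortcut is separate from our construction, and works for the algorithm of [4] too.*

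The proof of (2) uses the order of $\mathbb R$ only through (1). It therefore extends to other invariances.

**Corollary 3: other invariances.** *Let the fitness values lie in any set $Y$, and let $\Gamma$ be a group of bijections of $Y$. For every deterministic $Opt$, there is a deterministic $Opt'$ such that $Opt'(gh)=Opt'(h)$ for all $g\in\Gamma$ and all $h$, and such that (2) holds with $Y$ and $\Gamma$ in place of $\mathbb R$ and $G$.*

**Proof.** Take the orbits of $\Gamma$ on histories as equivalence classes. Then (1) holds by definition, and the proof of (2) is unchanged. □

For example, translations of $\mathbb R$ give an algorithm that uses only differences of fitness values. Increasing bijections applied separately to the coordinates of $\mathbb R^k$ give a multi-objective algorithm that uses only comparisons within each objective.

## 3 Discussion

### Discussion on the role of legality

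One cannot simply replace the values by their ranks. Suppose that $Opt$ first visits $a$, and then visits $b$ if the first value is $1$ and another point $c$ otherwise. Fed with ranks, it visits $a$ and then $b$. If $f(b)<f(a)$, it next receives the history $(a,2,b,1)$. This history occurs in no run of $Opt$, so a guarantee on $Opt$ says nothing about the answer.

The proof in [4] escapes this difficulty by freezing the past values. It must then define each new value by cases, check that the values reproduce the true ranking, and check that each depends only on the comparisons already made. These three steps are absent from our proof, which asks directly for a legal history and obtains one by applying the previous map $g_n$ to the longer history. The two remaining steps, an interpolation and an induction along the run, are also present in [4].

### Discussion on the selection of representatives

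The selection uses the axiom of choice only for brevity. To avoid it, fix an enumeration of the finite sequences of rational numbers. Within a class, a history is determined by its values. Let $h^*$ be the first legal history with rational values in the class of $h$. If there is none, let $h^*$ be $h$ with its values replaced by their ranks, ties receiving equal ranks.

The induction now shows that $h_n^*$ is legal and has rational values. The only change is to take $g_n$ rational at $f(x_{n+1})$, so that $g_nh_{n+1}$ has rational values. This is automatic if $f(x_{n+1})$ is a value of $h_n$. Otherwise, add it to the interpolation nodes with any rational image that respects the order.

This selection is not meant to be efficient. For an implementation, or for building hard test functions as in [4, Section 4.1], the explicit rule of [4] remains the appropriate tool.

## 4 Conclusions

The worst-case optimality of comparison-based algorithms follows from one definition, $Opt'(h)=Opt(h^*)$ with $h^*$ legal whenever possible, and one short induction. This gives Theorem 1 of [4] on any domain, with the same precision and the same number of evaluations, together with both of its corollaries. As by-products, the convergence assumption in the second corollary is removed, and the theorem extends to any group acting on the fitness values.

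As in [4], the theorem concerns deterministic algorithms. If it is applied to a randomized algorithm seed by seed, then $g$ depends on the seed, so it does not compare worst-case expected performances (see [2, Section 3] on this issue). The results of [4] on greedy and anytime algorithms are independent of its Theorem 1 and are not treated here.
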